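# Eigenvalue thresholds in functional lagged regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral estimator of the impulse response operators in a functional lagged regression inverts a lag window estimator with bandwidth $q$, after discarding its eigenvalues below a threshold $\tau$. We ask which pairs $(q,\tau)$ give consistency in every model. The answer is exact for windows smoother than Bartlett's. For the Bartlett window it is exact outside a strip of logarithmic width. The threshold may lie far below the sampling error of the spectral density estimator, but not below its bias. In particular, the threshold $n^{-1/2}$ with Bartlett weights, recommended by Hörmann, Kidziński and Kokoszka, is consistent in every model if and only if $q$ is at least of order $\sqrt n$. Their theory assumes $q=o(\sqrt n)$. We also find the exact consistency region for the frequency response, and the critical bandwidth in the infinite dimensional version of their simulation design. The results hold for Tikhonov regularization as well.

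## 1. Introduction

We study the tuning of spectral estimators in the lagged regression

$$Y_t=\sum_{k\in\mathbb Z}b_k(X_{t-k})+\varepsilon_t ,\tag{1.1}$$

whose input $(X_t)$ is a functional time series. Hörmann, Kidziński and Kokoszka (2015), henceforth HKK, estimate the frequency response by composing a cross-spectral estimator with a truncated inverse of the estimated spectral density. The Fourier coefficients $\hat b_h$ of the result estimate the operators $b_h$.

HKK prove consistency for bandwidths $q=o(\sqrt n)$. They assume gaps between the eigenvalues, and they retain only eigenvalues which exceed a bound on the uniform error of the spectral density estimator. This bound depends on the unknown model. For practical estimation they recommend, on the strength of simulations, a rule which their theorem does not cover: retain the eigenvalues above $n^{-1/2}$.

Pham and Panaretos (2018) use Tikhonov regularization and obtain a rate for $\sum_hE\|\hat b_h-b_h\|_{\mathcal S}^2$ under polynomial decay conditions. For consistency without such conditions, they also tie the regularization to the uniform error of the spectral estimators. Rubín and Panaretos (2020) extend both methods to sparsely observed curves, and implement truncation by eigenvalue thresholding with Bartlett weights. Sharper results exist for functional autoregression, see Caponera and Panaretos (2022) and Mas and Roche (2026), but no bandwidth is involved there. We know of no necessary conditions on the tuning in model (1.1).

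Our question is how small the threshold $\tau$ can be for a given bandwidth. For $q\asymp n^a$ and $\tau\asymp n^{-b}$, with $0<a<1$ and $b>0$, consistency in every model holds exactly in the following regions.

| Target | Bartlett window | Parzen window |
|---|---|---|
| Frequency response, in $L^2$ | $b\le\min\{a,\frac{1-a}2\}$ | $b\le\min\{2a,\frac{1-a}2\}$ |
| Operators $b_h$ | $b<a$ or $b=a\le\frac12$ | $b<a$ or $b\le\min\{2a,\frac12\}$ |

For the frequency response, the threshold must dominate both the bias and the sampling error $\sqrt{q/n}$ of the spectral density estimator. For the $b_h$ the second requirement disappears. The choice $q=n^{0.99}$, $\tau=n^{-0.98}$ is consistent, although the sampling error is then of order $n^{-0.005}$. On the other hand, the threshold $n^{-1/2}$ with Bartlett weights fails for every bandwidth sequence $q=o(\sqrt n)$, in a Gaussian model satisfying all model assumptions of HKK.

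Several ingredients are classical. In finite dimension, integration over frequencies makes $\hat b_h$ less variable than the estimated frequency response (Hannan, 1967; Brillinger, 1975). A delay between input and output biases windowed estimators (Akaike and Yamanouchi, 1962). We also write the lag window estimator as an average over overlapping tapered segments, in the manner of Welch (1967). The main new steps are a bound on the variance of $\hat b_h$ which holds for every realization of the input, and lower bounds for the regularized inverse below the sampling error, where eigenvector perturbation bounds give no information.

Section 2 states the model assumptions and Section 3 defines the estimators. The consistency regions are given in Section 4. Section 5 treats the simulation design of HKK. Section 6 contains the proofs.

## 2. Model and assumptions

The $X_t$ and $Y_t$ take values in separable real Hilbert spaces $H$ and $H'$, which we complexify, and $\dim H=\infty$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$. We write $x^*=\langle\cdot,x\rangle$, $\nu_p(X)=(E\|X\|^p)^{1/p}$ and $z=e^{-\mathrm i\theta}$. The symbol $\int$ stands for $\frac1{2\pi}\int_{-\pi}^\pi\cdot\,d\theta$. Put

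$$C_h=EX_hX_0^*,\qquad F_\theta=\sum_hC_hz^h,\qquad B_\theta=\sum_kb_kz^k .$$

Omitting the factor $1/2\pi$ from $F_\theta$ only rescales the threshold. The first assumption is that of HKK, without their condition on eigenvalue gaps.

**Assumption 2.1.**

(i) The input is centered and $L^4$-$m$-approximable in the sense of Hörmann and Kokoszka (2010). That is, $X_t=\Phi(u_t,u_{t-1},\ldots)$ with i.i.d. $u_t$, $\nu_4(X_0)<\infty$, and $\sum_m\nu_4(X_0-X_0^{(m)})<\infty$. Here $X_0^{(m)}$ is obtained by replacing $u_{-m},u_{-m-1},\ldots$ with independent copies.

(ii) $F_\theta$ is injective for every $\theta$.

(iii) The errors are i.i.d., centered, square integrable and independent of the input.

(iv) $\sum_k\|b_k\|_{\mathcal S}<\infty$.

The second assumption involves the exponent $\gamma\in[1,2]$ of the window, defined in Section 3.

**Assumption 2.2.** $\sum_k|k|^{\gamma/2}\|b_k\|_{\mathcal S}<\infty$.

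By a *model* we mean (1.1) under these two assumptions. A model does not depend on $n$.

## 3. Regularized spectral estimators

Given $(X_t,Y_t)$, $1\le t\le n$, set

$$\hat F^{YX}_\theta=\frac1n\sum_{s,t=1}^n\omega(t-s)z^{t-s}Y_tX_s^*,\qquad \hat F_\theta=\hat F_\theta^{XX},\qquad\omega(h)=w(h/q).$$

As in the simulations of HKK, both estimators use the same integer bandwidth.

**Assumption 3.1.** The function $w$ is real, even, positive definite and absolutely continuous. It vanishes outside $(-1,1)$ and $w(0)=1$. For some $\gamma\in[1,2]$, $|w'(x)|\le C|x|^{\gamma-1}$ almost everywhere, and $(1-w(x))/|x|^\gamma\to c_w>0$ as $x\to0$.

The Bartlett window has $\gamma=1$ and the Parzen window has $\gamma=2$. The estimators are

$$\hat B_\theta=\hat F_\theta^{YX}g(\hat F_\theta),\qquad\hat b_h=\int\bar z^h\hat B_\theta ,$$

where $g=g_n:[0,\infty)\to[0,\infty)$ is a Borel function.

**Assumption 3.2.** We have $q=q_n\to\infty$, $q/n\to0$, $0<\tau=\tau_n\to0$, and

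$$g(x)\le\min\{1/x,1/\tau\},\qquad x(1-xg(x))\le\tau .$$

Such conditions are standard for inverse problems (Engl et al., 1996). They cover eigenvalue thresholding, $g(x)=x^{-1}1\{x>\tau\}$, and Tikhonov regularization, $g(x)=(x+\tau)^{-1}$. They imply

$$\max\{\tau g(x),\,1-xg(x)\}\le\frac{2\tau}{x+\tau},\qquad xg(x)\ge\frac12\quad\text{for }x\ge2\tau.\tag{3.1}$$

Assumptions 3.1 and 3.2 hold from now on.

## 4. Conditions for consistency

We call the estimator *universally consistent* if $\|\hat b_h-b_h\|_{\mathcal S}\to0$ in probability for every $h$ in every model. Let $\ell_q=\log q$ if $\gamma=1$, and $\ell_q=1$ if $\gamma>1$. Consider the conditions

$$\liminf_{n\to\infty}q^\gamma\tau>0,\tag{4.1}$$

$$q\tau/\ell_q^2\to\infty\ \text{ along every subsequence on which } n\tau^2\to0.\tag{4.2}$$

**Theorem 4.1.** (a) *If (4.1) and (4.2) hold, then $\sup_hE\|\hat b_h-b_h\|_{\mathcal S}^2\to0$ in every model. If in addition*

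$$E\|\varepsilon_0\|^p<\infty\quad\text{and}\quad n^{2/p}\log n=o(n\tau)\qquad\text{for some }p\ge4,\tag{4.3}$$

*then $\max_{h\in\mathbb Z}\|\hat b_h-b_h\|_{\mathcal S}\to0$ in probability.*

(b) *Suppose that (4.1) fails, or that (4.2) fails with $\ell_q$ replaced by $1$. Then $\hat b_0$ is inconsistent in a model of the following kind. The response is scalar, the errors are standard normal, and $b_k=0$ for $k\ne1$. The input is Gaussian and $1$-dependent, and the eigenvalues of $F_\theta$ are simple and do not depend on $\theta$.*

For $\gamma>1$, conditions (4.1) and (4.2) are thus necessary and sufficient. For $\gamma=1$ we do not settle the strip in which $n\tau^2\to0$, $q\tau\to\infty$ and $q\tau=O(\log^2q)$. The following immediate consequences are not affected by this strip.

**Corollary 4.1.**

(i) *If $\tau\asymp n^{-1/2}$, the estimator is universally consistent if and only if $\liminf qn^{-1/(2\gamma)}>0$.*

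(ii) *With Bartlett weights and $q=O(\sqrt n)$, it is universally consistent if and only if $\liminf q\tau>0$.*

(iii) *If $q\asymp n^a$ and $\tau\asymp n^{-b}$, it is universally consistent if and only if $b<a$ or $b\le\min\{\gamma a,1/2\}$.*

The usual bandwidth $q\asymp n^{1/(2\gamma+1)}$, which balances the bias and the variance of $\hat F_\theta$, violates the condition in (i) for every window in our class. A simple repair is $\tau=\max\{n^{-1/2},q^{-\gamma}\}$, which is universally consistent for every bandwidth sequence.

The region for the frequency response is smaller.

**Theorem 4.2.** *The error $\int\|\hat B_\theta-B_\theta\|_{\mathcal S}^2=\sum_h\|\hat b_h-b_h\|_{\mathcal S}^2$ tends to zero in probability in every model if and only if*

$$q^{-\gamma}+\sqrt{q/n}=O(\tau).\tag{4.4}$$

*Under (4.4) its expectation also tends to zero. If $\gamma=1$, these statements hold without Assumption 2.2.*

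We do not know whether Assumption 2.2 can be dropped from Theorem 4.1(a).

## 5. Behavior in an autoregressive simulation design

The counterexamples in Theorem 4.1(b) depend on the tuning sequences. Failure also occurs in a fixed, ordinary model. Let $(e_m)_{m\ge1}$ be an orthonormal basis of $H$, and let

$$X_t=\Psi X_{t-1}+\eta_t,\qquad Y_t=b_0(X_t)+b_1(X_{t-1})+\varepsilon_t.\tag{5.1}$$

The $\eta_t$ are i.i.d. centered Gaussian with covariance $\Sigma e_m=m^{-\alpha}e_m$, $\alpha\ge2$. The operator $\Psi$ has entries $c_\Psi/(ij)$, with $c_\Psi>0$ and $\|\Psi\|_{\mathcal L}<1$. The response is scalar, the errors are Gaussian, and $b_1\neq0$ has nonnegative coordinates. HKK simulate this design with $\alpha\in\{2,4\}$ and 15 coordinates. We keep all coordinates.

**Theorem 5.1.** *In this model use Bartlett weights and $\tau\asymp n^{-1/2}$. Put $q^*=n^{1/2-1/(4\alpha)}$. If $q/q^*\to\infty$, then $\max_h\|\hat b_h-b_h\|\to0$ in probability. Otherwise $\hat b_0$ is inconsistent. If $q/q^*\to0$, then $\|\hat b_0\|\to\infty$ in probability.*

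The critical bandwidth is $n^{3/8}$ for $\alpha=2$ and $n^{7/16}$ for $\alpha=4$. With the usual choice $q\asymp n^{1/3}$, the estimator diverges in both cases.

## 6. Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $\theta$, $h$ or $k$. We take $n$ large, often suppress $\theta$, and write

$$\hat g=g(\hat F),\qquad\delta=q^{-\gamma},\qquad\tilde\omega(h)=\omega(h)(1-|h|/n),\qquad[\![G]\!]^2=E\int\|G_\theta\|_{\mathcal S}^2 .$$

By Assumption 3.1, $\tilde\omega$ is $C/q$-Lipschitz, $\tilde\omega-\omega$ is $C/n$-Lipschitz, and $1-\omega(h)\le C|h/q|^\gamma$.

### 6.1. Auxiliary lemmas

**Lemma 6.1.** *We have $\sum_h\|C_h\|_{\mathcal S}<\infty$ and $\sum_hh^2\|C_h\|_{\mathcal S}^2<\infty$. For every $h$ and every finite $I\subset\mathbb Z$,*

$$E\Big\|\sum_{t\in I}(X_{t+h}X_t^*-C_h)\Big\|_{\mathcal S}^2\le C|I|.\tag{6.1}$$

*Consequently $[\![\hat F-E\hat F]\!]^2\le Cq/n$ and $[\![\hat F-F]\!]\to0$.*

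**Proof.** Let $Z_m=X_0-E[X_0\mid u_0,\ldots,u_{1-m}]$ and $r_m=\nu_2(Z_m)$. The $r_m$ decrease and are bounded by $\nu_4(X_0-X_0^{(m)})$. Hence they are summable and $mr_m$ is bounded. For $h\ge m\ge1$ we have $C_h=EZ_mX_{-h}^*$. Thus $\|C_m\|_{\mathcal S}\le Cr_m$, and $F$ is bounded.

Boundedness of $F$ gives $E|\sum_hX_{-h}^*a_h|^2\le C\sum_h\|a_h\|^2$ for $a_h\in H$. By duality, $\sum_h\|EZX_{-h}^*\|^2\le CE|Z|^2$ for every scalar $Z$. Summing over the coordinates of $Z_m$ yields $\sum_{h\ge m}\|C_h\|_{\mathcal S}^2\le Cr_m^2$. Therefore $\sum_hh^2\|C_h\|_{\mathcal S}^2\le C\sum_mmr_m^2<\infty$.

For (6.1) we use the projection method of Wu (2005). Replacing only $u_{t-l}$ by an independent copy changes $X_t$ in $L^4$ by at most

$$\vartheta_l=\nu_4(X_0-X_0^{(l)})+\nu_4(X_0-X_0^{(l+1)}),\qquad l\ge0 .$$

Put $\vartheta_l=0$ for $l<0$, and $\mathcal P_j=E[\,\cdot\mid u_j,u_{j-1},\ldots]-E[\,\cdot\mid u_{j-1},\ldots]$. For fixed $l$, the variables $\mathcal P_{t-l}(X_{t+h}X_t^*)$, $t\in I$, are orthogonal and have $L^2$ norm at most $C(\vartheta_{l+h}+\vartheta_l)$. Summing over $t$ and then over $l$ proves (6.1). The last two claims follow from Parseval's identity and $E\hat F=\sum_h\tilde\omega(h)C_hz^h$. □

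**Lemma 6.2.** *If $G$ is a fixed deterministic function with $[\![G]\!]<\infty$, then $[\![G(I-\hat F\hat g)]\!]\to0$ and $\tau[\![G\hat g]\!]\to0$.*

**Proof.** By (3.1) it suffices to show $[\![\tau G(\hat F+\tau)^{-1}]\!]\to0$. The operators $\tau(\hat F+\tau)^{-1}$ are contractions. Since $F_\theta$ is injective, $GF(F+t)^{-1}\to G$ as $t\downarrow0$. Hence the functions $G'F$ with $\sup_\theta\|G'_\theta\|_{\mathcal S}<\infty$ are dense. For such a function the quantity is at most $\sup_\theta\|G'_\theta\|_{\mathcal S}([\![F-\hat F]\!]+\tau)\to0$. □

We now factorize the estimator. By the Fejér–Riesz theorem, $\omega(h)=\sum_t\phi_t\phi_{t+h}$ for a real sequence $\phi$ supported on $\{0,\ldots,q-1\}$. Let $T=(\phi_{t-s})$, with $1\le t\le n$ and $2-q\le s\le n$. Then $TT^*=(\omega(t-t'))$ and $\|T\|_{\mathcal L}^2\le q$.

Let $D_\theta=\operatorname{diag}(z,\ldots,z^n)$. For a series $(U_t)$ put $\mathbf Ua=\sum_{t=1}^na_tU_t$, $a\in\mathbb C^n$. Define

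$$\Xi(U)=n^{-1/2}\mathbf UD_\theta T,\qquad J=\Xi(X)^*\hat g,\qquad V_h=n^{-1/2}\int\bar z^hD_\theta TJ .$$

Then $\hat F^{UX}=\Xi(U)\Xi(X)^*$, $\hat B=\Xi(Y)J$ and $\hat b_h=\mathbf YV_h$. With

$$R_k=\Xi(X_{\cdot-k})-z^k\Xi(X),\qquad\Delta_k=R_k\Xi(X)^*,$$

we obtain

$$\hat B-B=-B(I-\hat F\hat g)+\sum_kb_k\Delta_k\hat g+\Xi(\varepsilon)J.\tag{6.2}$$

Finally, let $\kappa=\int\operatorname{tr}(\hat F\hat g)\le n$. For thresholding, $\kappa$ is the average number of retained eigenvalues. Since $J^*J=\hat F\hat g^2$,

$$\|J\|_{\mathcal L}^2\le1/\tau,\qquad\int\|J\|_{\mathcal S}^2\le\kappa/\tau.\tag{6.3}$$

**Lemma 6.3.** *For every realization of the input,*

$$\|V_h\|_{\mathcal L}^2\le\frac1{n\tau},\qquad\|V_h\|_{\mathcal S}^2\le\min\Big\{\frac\kappa{n\tau},\frac{C\ell_q^2}{q\tau}\Big\},\qquad\sum_h\|V_h\|_{\mathcal S}^2=\frac1n\int\|TJ\|_{\mathcal S}^2\le\frac{q\kappa}{n\tau}.$$

*Moreover, $\tau E\kappa\to0$.*

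**Proof.** Let $S$ be a matrix with $n$ rows, each of squared length $\Lambda$. Then $\int D_\theta SS^*D_\theta^*=\Lambda I$, so by duality

$$\Big\|\int D_\theta S\xi_\theta\Big\|^2\le\Lambda\int\|\xi_\theta\|^2\tag{6.4}$$

for every square integrable vector function $\xi$. Taking $S=T$, $\Lambda=1$ and using (6.3) gives the bounds $1/(n\tau)$ and $\kappa/(n\tau)$. The statement on $\sum_h\|V_h\|_{\mathcal S}^2$ follows from Parseval's identity.

Next let $\hat\phi=\sum_t\phi_tz^t$ and $\Lambda=\int|\hat\phi|$. Write $\phi=\chi*\chi'$, where both factors have Fourier transforms of modulus $|\hat\phi|^{1/2}$. Then $T=T_1T_2$ with $T_1=(\chi_{t-j})$ and $T_2=(\chi'_{j-s})$, $j\in\mathbb Z$. The rows of $T_1$ have squared length $\Lambda$, and $\|T_2\|_{\mathcal S}^2\le2n\Lambda$. By (6.4) and (6.3),

$$\|V_h\|_{\mathcal S}^2\le\frac\Lambda n\int\|T_2J\|_{\mathcal S}^2\le\frac{2\Lambda^2}\tau .$$

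We bound $\Lambda$ by the dyadic argument from Bernstein's theorem on absolutely convergent Fourier series. We have

$$\int|1-z^m|^2|\hat\phi|^2=2(1-\omega(m))\le C(m/q)^\gamma .$$

By Cauchy–Schwarz, the set $\pi/(2m)<|\theta|\le\pi/m$ contributes at most $Cm^{-1/2}(m/q)^{\gamma/2}$ to $\Lambda$. The set $|\theta|\le\pi/q$ contributes at most $q^{-1/2}$. Summing over $m=1,2,4,\ldots\le q$ gives $\Lambda\le C\ell_qq^{-1/2}$.

For the last claim, note that $\hat F\hat g\le I$, $\hat F\hat g\le\hat F/\tau$ and $E\int\hat F=C_0$. For any orthogonal projection $\Pi$ of finite rank, therefore, $\tau E\kappa\le\tau\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)C_0)$. The trace can be made arbitrarily small. □

**Lemma 6.4.** *Under (4.2), $\sup_hE\|\boldsymbol\varepsilon V_h\|_{\mathcal S}^2\to0$. Under (4.2) and (4.3), $\max_h\|\boldsymbol\varepsilon V_h\|_{\mathcal S}\to0$ in probability.*

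**Proof.** Along a subsequence with $n\tau^2\ge c$ we have $E\kappa/(n\tau)\to0$. Along one with $n\tau^2\to0$ we have $\ell_q^2/(q\tau)\to0$. Hence $E\sup_h\|V_h\|_{\mathcal S}^2\to0$. The first claim follows from $E[\|\boldsymbol\varepsilon V_h\|_{\mathcal S}^2\mid X]=E\|\varepsilon_0\|^2\|V_h\|_{\mathcal S}^2$.

For the second claim, condition on the input. We have $\sum_h\|V_h\|_{\mathcal S}^2\le q/\tau\le n^2$. Over the lags with $\|V_h\|_{\mathcal S}^2\le n^{-3}$,

$$\sum E\|\boldsymbol\varepsilon V_h\|_{\mathcal S}^4\le C\sum\|V_h\|_{\mathcal S}^4\le C/n .$$

At most $n^5$ lags remain. Put $M=n^{1/p}$ and $\varepsilon_t'=\varepsilon_t1\{\|\varepsilon_t\|\le M\}$. Then $P(\boldsymbol\varepsilon'\ne\boldsymbol\varepsilon)\to0$ and $\|E\varepsilon'_0\|\le CM^{1-p}\le Cn^{-1/2}$. Thus the $L^2$ norm of $\|\boldsymbol\varepsilon'V_h\|_{\mathcal S}$, and hence its median, is at most $C\|V_h\|_{\mathcal S}$.

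We use the standard consequence of the convex distance inequality of Talagrand (1995, Theorem 4.1.1). A convex $\sigma$-Lipschitz function of independent vectors of norm at most $M$ exceeds its median by $t$ with probability at most $2\exp(-t^2/(16M^2\sigma^2))$. Here $\sigma^2=1/(n\tau)$ by Lemma 6.3. A union bound and (4.3) finish the proof. □

**Lemma 6.5.** *For all $k$, $[\![\Delta_k\hat g]\!]^2\le C|k|^\gamma(\delta+n^{-1})/\tau$ and*

$$E\Delta_k=z^k\sum_h\big(\tilde\omega(h+k)-\tilde\omega(h)\big)C_hz^h.\tag{6.5}$$

*For fixed $k$ there is a deterministic $G_k$ with $[\![G_k]\!]<\infty$ such that*

$$[\![\Delta_k-E\Delta_k]\!]=o(n^{-1/2}),\qquad[\![E\Delta_k-\delta G_k]\!]=o(\delta)+O(n^{-1}).$$

**Proof.** Expanding the square gives $[\![R_k]\!]^2=2(1-\tilde\omega(k))E\|X_0\|^2$. The first claim follows from $\Delta_k\hat g=R_kJ$ and (6.3).

Let $I_h=\{t:1\le t\le n,\ 1\le t+h\le n\}$. The coefficient of $z^{h+k}$ in $\Delta_k$ is

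$$\frac{\omega(h+k)}n\sum_{t\in I_{h+k}}X_{t+h}X_t^*-\frac{\omega(h)}n\sum_{t\in I_h}X_{t+h}X_t^* .$$

This gives (6.5). For fixed $k$, the two weights differ by $O(1/q)$ and the two index sets differ in $O(1)$ elements. By (6.1), each of the $O(q)$ nonzero coefficients has variance $O(q^{-2}n^{-1}+n^{-2})$. The sum of these variances is $o(1/n)$.

Finally, $\delta^{-1}(\omega(h+k)-\omega(h))$ is $O(1+|h|)$ and tends to $c_w(|h|^\gamma-|h+k|^\gamma)$. Lemma 6.1 and dominated convergence give the last claim, with $G_k=c_wz^k\sum_h(|h|^\gamma-|h+k|^\gamma)C_hz^h$. □

### 6.2. Sufficiency in Theorems 4.1 and 4.2

*Proof of Theorem 4.1(a).* The first term of (6.2) tends to zero in $[\![\cdot]\!]$ by Lemma 6.2.

For the second term we may pass to subsequences and assume that either $q\tau\to\infty$, or $\delta+n^{-1/2}=O(\tau)$. In both cases Lemma 6.5 gives $[\![\Delta_k\hat g]\!]\le C|k|^{\gamma/2}$. In the first case it also gives $[\![\Delta_k\hat g]\!]\to0$ for fixed $k$. In the second case, by Lemmas 6.2 and 6.5,

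$$[\![\Delta_k\hat g]\!]\le\delta[\![G_k\hat g]\!]+\tau^{-1}[\![\Delta_k-\delta G_k]\!]\to0 .$$

By Assumption 2.2 and dominated convergence, the second term tends to zero in $[\![\cdot]\!]$. Parseval's identity now controls the Fourier coefficients of the first two terms uniformly in $h$. Those of the third term are $\boldsymbol\varepsilon V_h$, and Lemma 6.4 applies. □

*Proof of sufficiency in Theorem 4.2.* Condition (4.4) implies $\delta+n^{-1/2}=O(\tau)$, so the first two terms of (6.2) are handled as above. By Lemma 6.3,

$$[\![\Xi(\varepsilon)J]\!]^2\le C\frac q{n\tau^2}\,\tau E\kappa\to0 .$$

If $\gamma=1$, write $\Delta_k=\Delta_k'-(1-\tilde\omega(k))z^k\hat F$. By (6.1), $[\![\Delta'_k-E\Delta'_k]\!]\le C\sqrt{q/n}$ uniformly in $k$. The coefficients of $E\Delta_k'$ are $(\tilde\omega(h+k)-\tilde\omega(k)\tilde\omega(h))C_h$, and the scalar factor is at most $C|h|/q$ in modulus. Hence $[\![E\Delta_k']\!]\le C/q$ by Lemma 6.1. It follows that $[\![b_k\Delta_k\hat g]\!]\le C\|b_k\|_{\mathcal S}$, so Assumption 2.1(iv) suffices for dominated convergence. □

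### 6.3. Lower bounds for independent inputs

**Lemma 6.6.** *Suppose that, along a subsequence, numbers $\sigma\ge\tau$ and integers $d\to\infty$ satisfy $d\sigma\to0$ and $dq/n\le1/64$. Then there is an i.i.d. Gaussian input with simple positive covariance eigenvalues which has the following property. Along a further subsequence there are orthogonal projections $Q=Q_n$ with $E\|QX_0\|^2\le10d\sigma$ such that, with probability at least $3/4$,*

$$\kappa\ge d/4\qquad\text{and}\qquad\int\operatorname{tr}(Q\hat F\hat g)\ge\kappa/2.\tag{6.6}$$

**Proof.** Choose indices $n_j$ whose values $d_j,\sigma_j$ satisfy

$$d_1+\cdots+d_{j-1}\le d_j/8,\qquad d_{j+1}\sigma_{j+1}\le d_j\sigma_j/2 .$$

Write $H=\bigoplus_jH_j$ with $\dim H_j=d_j$. Let $C_0$ have distinct eigenvalues in $(4\sigma_j,5\sigma_j)$ on $H_j$. These intervals are disjoint. For $n=n_j$, let $Q$ project onto $\bigoplus_{i\ge j}H_i$. The bound on $E\|QX_0\|^2$ follows.

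Let $\hat S_\theta$ be the lag window estimator of the standardized coordinates in $H_j$. These form a standard Gaussian white noise in $\mathbb R^d$, so $[\![\hat S-I]\!]^2\le2qd^2/n\le d/32$. The number of eigenvalues of $\hat S_\theta$ below $1/2$ is at most $4\|\hat S_\theta-I\|_{\mathcal S}^2$. With probability at least $3/4$, its average over $\theta$ is therefore at most $d/2$.

By the min–max principle, $\hat F_\theta$ then has on average at least $d/2$ eigenvalues above $2\tau$. Now (3.1) gives $\kappa\ge d/4$. The second inequality follows from $\operatorname{rank}(I-Q)\le d/8\le\kappa/2$. □

**Lemma 6.7.** *In each of the following cases the conclusion holds in a model with an input from Lemma 6.6, all $b_k=0$ and standard normal errors.*

(a) *If $n\tau^2\to0$ and $q\tau=O(1)$ along a subsequence, then $\hat b_0$ is inconsistent.*

(b) *If $n\tau^2/q\to0$ along a subsequence, then $\sum_h\|\hat b_h\|^2$ does not tend to zero in probability.*

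**Proof.** Given the input, the sequence $\hat b_h=\boldsymbol\varepsilon V_h$ is Gaussian. A centered Gaussian element $N$ of a Hilbert space satisfies $E\|N\|^4\le3(E\|N\|^2)^2$. By the Paley–Zygmund inequality, $P(\|N\|^2\ge\frac12E\|N\|^2)\ge1/12$. So it suffices to show that $\|V_0\|_{\mathcal S}^2$ in (a), and $W=\sum_h\|V_h\|_{\mathcal S}^2$ in (b), exceed a positive constant with probability at least $1/2$ along a subsequence.

(a) Take $\sigma=\max\{\tau,\min(q^{-1},n^{-2/3})\}$. Then $n\sigma\to\infty$, $n\sigma^2\to0$ and $q\sigma=O(1)$. Lemma 6.6 applies with $d=\lfloor cn\sigma\rfloor$ for small $c$. Since $\mathbf XV_0=\int\hat F\hat g$, Markov's inequality shows that with probability at least $1/2$,

$$d/8\le\operatorname{tr}(Q\mathbf XV_0)\le\|Q\mathbf X\|_{\mathcal S}\|V_0\|_{\mathcal S}\le(40nd\sigma)^{1/2}\|V_0\|_{\mathcal S}.$$

This is the required bound, because $d\asymp n\sigma$.

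(b) Put $L=n/q$. Lemma 6.6 applies with $\sigma=\tau$ and $d=\lceil\max\{L\tau,\min(L,1/\tau)^{1/2}\}\rceil$. Fix $a\in(0,1)$. Let $\Pi$ project $\mathbb C^n$ onto the vectors which are constant on consecutive blocks of length $\lceil aq\rceil$, the last block possibly being shorter. Then $\|\Pi\|_{\mathcal S}^2\le2L/a$. Rows $t,t'$ of $T$ in the same block have squared distance $2(1-\omega(t-t'))\le Ca^\gamma$. Hence $\|(I-\Pi)T\|_{\mathcal S}^2\le Cna^\gamma$, with $C$ independent of $a$. Now

$$\sqrt n\operatorname{tr}(Q\hat F\hat g)\le\|Q\mathbf XD_\theta\Pi\|_{\mathcal S}\|TJ\|_{\mathcal S}+\|Q\mathbf XD_\theta(I-\Pi)T\|_{\mathcal S}\|J\|_{\mathcal S}.$$

For deterministic $S$ we have $E\|Q\mathbf XS\|_{\mathcal S}^2\le10d\tau\|S\|_{\mathcal S}^2$. Integrate over $\theta$, and use Cauchy–Schwarz, (6.3) and Markov's inequality. With probability at least $1/2$, (6.6) holds together with

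$$\kappa/2\le C(d\tau LW/a)^{1/2}+C(da^\gamma\kappa)^{1/2}.$$

Since $d\le4\kappa$, the last term is at most $\kappa/4$ for small $a$. Then $W\ge cd/(L\tau)\ge c$. □

### 6.4. Autoregressive inputs and the remaining proofs

Consider (5.1) with a scalar response, Gaussian errors and an arbitrary injective innovation covariance $\Sigma$. Let $\Psi=vf^*$, where $v,f$ are real and nonzero and $\rho=f^*v\in(-1,1)$. Put

$$\mu=1-\rho z,\qquad A=(I-z\Psi)^{-1},\qquad\Gamma=\Sigma+\delta vv^*.$$

Then $F=A\Sigma A^*$ and $Av=v/\mu$, and Assumptions 2.1 and 2.2 hold. Define

$$\psi(t)=v^*(\Sigma+t)^{-1}v,\qquad\varphi(t)=v^*(\Gamma+t)^{-1}v=\frac{\psi(t)}{1+\delta\psi(t)} .$$

**Lemma 6.8.** *Suppose that the following hold along a subsequence.*

(i) *$n\tau^2\ge c$ and $q^\gamma\tau\to0$.*

(ii) *$\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}=O(n^{1/4})$.*

(iii) *$\liminf_nM\varphi(M\tau)/\varphi(\tau)\to\infty$ as $M\to\infty$.*

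(iv) *$b_1E\Delta_1=\delta(\beta_nE\hat F+\zeta_nv^*)$, where the functionals $\beta_n(\theta)$ are uniformly bounded, and $\zeta_n(\theta)\to\zeta/\bar\mu$ uniformly for a constant $\zeta>0$.*

*Then, along this subsequence,*

$$\max_h\|\hat b_h-b_h\|\le C\delta\,(\varphi(\tau)/\tau)^{1/2}+o_P(1).\tag{6.7}$$

*Moreover, there is $c_1>0$ such that, if $v=x_n+y_n$ with $\|x_n\|\to0$ and $y_n^*(\Sigma+\tau)^{-1}y_n\le c_1\varphi(\tau)$, then*

$$\|\hat b_0-b_0\|\ge c\,\delta\varphi(\tau)/\|x_n\|-o_P(1).\tag{6.8}$$

**Proof.** By (i), $q^\gamma=o(\sqrt n)$. For nonnegative operators, $\asymp$ means that each side is bounded by a constant multiple of the other.

*Step 1: the mean of $\hat F$.* The autoregressive equation gives

$$Z:=A^{-1}\Xi(X)=\Xi(\eta)+vr,\qquad r=f^*R_1 .$$

The series $s_t=f^*X_t$ is a scalar autoregression with coefficient $\rho$, so its spectral density is bounded above and away from zero. For a vector $\xi$, let $a=T\xi$, extended by zeros. Then

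$$r\xi=n^{-1/2}\sum_ts_tz^{t+1}(a_{t+1}-a_t),\qquad E|r\xi|^2\asymp n^{-1}\sum_t|a_{t+1}-a_t|^2 .$$

Summing over a basis gives $E\|r\|^2\asymp1-\tilde\omega(1)\asymp\delta$. If $\|\xi\|=1$, Young's inequality gives

$$\sum_t|a_{t+1}-a_t|^2\le2+\Big(\sum_t|\phi_{t+1}-\phi_t|\Big)^2\le2+2(q+1)(1-\omega(1))\le C,$$

and so $E|r\xi|^2\le C/n$. Furthermore,

$$E\,r\,\Xi(\eta)^*=z\sum_{h\ge0}\big(\tilde\omega(h+1)-\tilde\omega(h)\big)\rho^hz^h\,f^*\Sigma=O(\delta)f^*\Sigma .$$

Hence, for $x\in H$,

$$x^*(EZZ^*)x=x^*\Sigma x+E\|r\|^2|v^*x|^2+O(\delta)|v^*x|\,\|\Sigma^{1/2}x\| .$$

The last term is $O(\delta^{1/2})x^*\Gamma x$. Thus $EZZ^*\asymp\Gamma$.

*Step 2: relative concentration.* Let $G=(\Gamma+\tau)^{-1/2}Z$. By (ii), Step 1, $\|T\|_{\mathcal L}^2\le q$ and $\varphi\le1/\delta$,

$$\operatorname{tr}EG^*G\le Cn^{1/4},\qquad\|EG^*G\|_{\mathcal L}\le C(n^{1/4}q+q^\gamma)/n\le Cq^\gamma n^{-3/4}.$$

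Expand $G=\sum_iN_iS_i$ with deterministic $S_i$ and independent real standard normal $N_i$. Then

$$E\|GG^*-EGG^*\|_{\mathcal S}^2\le2\sum_{i,j}\|S_iS_j^*\|_{\mathcal S}^2=2\operatorname{tr}\big[(EG^*G)^2\big]\le Cq^\gamma n^{-1/2}.$$

A real Gaussian chaos of order two has $L^4$ norm at most three times its $L^2$ norm (Janson, 1997, Theorem 5.10). Applying this coordinatewise, with Minkowski's inequality, bounds the fourth moment by $Cq^{2\gamma}/n$.

Let $\Theta$ be the random set of frequencies at which $\|GG^*-EGG^*\|_{\mathcal S}\le c_0$, for a small fixed $c_0$. Then

$$E\int1_{\Theta^c}\le Cq^{2\gamma}/n\to0.\tag{6.9}$$

On $\Theta$ we have $ZZ^*+t\asymp\Gamma+t$, uniformly in $t\ge\tau$. Since $\hat F=AZZ^*A^*$, and $A$ and $A^{-1}$ are uniformly bounded,

$$A^*(\hat F+t)^{-1}A\asymp(\Gamma+t)^{-1},\qquad t\ge\tau,\ \theta\in\Theta.\tag{6.10}$$

*Step 3: from resolvents to $g$.* For $M\ge1$, (3.1) implies

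$$\frac12\Big(\frac1{x+M\tau}-\frac3M\,\frac1{x+\tau}\Big)\le g(x)\le\frac2{x+\tau},$$

because the left side is nonpositive for $x<2\tau$. By (6.10), $v^*(\hat F+t)^{-1}v\asymp\varphi(t)$ on $\Theta$. Fixing $M$ large and using (iii), we get

$$v^*\hat gv\asymp\varphi(\tau),\qquad\theta\in\Theta.\tag{6.11}$$

*Step 4: conclusion.* Conditions (4.2) and (4.3) hold by (i), since the errors are Gaussian. By Lemmas 6.2 and 6.4, the first and third terms of (6.2) contribute $o_P(1)$ to $\hat b_h-b_h$, uniformly in $h$. The second term is $b_1\Delta_1\hat g$, and by (iv),

$$b_1\Delta_1=\delta\zeta_nv^*+\delta\beta_n\hat F+\big\{b_1(\Delta_1-E\Delta_1)-\delta\beta_n(\hat F-E\hat F)\big\}.$$

By Lemmas 6.1 and 6.5, the expression in braces is $o(n^{-1/2})=o(\tau)$ in $[\![\cdot]\!]$. Also $\|\delta\beta_n\hat F\hat g\|\le C\delta$. By (6.9), $E\int1_{\Theta^c}\delta\|\hat gv\|\le Cq^\gamma/\sqrt n\to0$. Thus, uniformly in $h$,

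$$\hat b_h-b_h=\delta\int1_\Theta\,\bar z^h\zeta_nv^*\hat g+o_P(1).\tag{6.12}$$

Since $\|\hat gv\|^2\le v^*\hat gv/\tau$, (6.7) follows from (6.11).

For (6.8), put $e=v/\mu-x_n=A(y_n+z(f^*x_n)v)$. By (6.10), $e^*\hat ge\le C(c_1+\|x_n\|^2)\varphi(\tau)$ on $\Theta$. Cauchy–Schwarz and (6.11) give, uniformly on $\Theta$,

$$\zeta_nv^*\hat gx_n=\zeta\,v^*\hat gv\,\big\{|\mu|^{-2}+O(\sqrt{c_1})+o(1)\big\}.$$

For small $c_1$, the real part is at least $c\varphi(\tau)$. Apply (6.12) with $h=0$ to the vector $x_n/\|x_n\|$ and use (6.9). □

*Proof of Theorem 4.1(b).* If (4.2) fails with $\ell_q=1$, use Lemma 6.7(a). Suppose that it holds and that (4.1) fails. Along some subsequence $q^\gamma\tau\to0$. Then $q\tau\to0$, so $n\tau^2$ is bounded away from zero along this subsequence. This is condition (i) of Lemma 6.8.

Choose indices $n_j\ge j^4$ in the subsequence whose values $\delta_j,\tau_j$ satisfy

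$$\tau_j\le4^{-j}\delta_j/j,\qquad\delta_{j+1}\le\tau_j .$$

In an orthonormal basis $e_0,e_1,\ldots$, put

$$f=e_0,\qquad v=\sum_{j\ge1}2^{-j}e_j,\qquad\Sigma e_0=e_0,\qquad\Sigma e_j=4^{-j}\delta_je_j,\qquad b_0=0,\qquad b_1=e_0^* .$$

Then $\rho=0$, and $X_t=\eta_t+ve_0^*\eta_{t-1}$ is $1$-dependent. We have

$$F_\theta=(\Sigma-e_0e_0^*)+(e_0+zv)(e_0+zv)^*,$$

which is unitarily equivalent to $F_0$. A multiple eigenvalue of $F_0$ would have an eigenvector orthogonal to $e_0+v$. This would be an eigenvector of $\Sigma-e_0e_0^*$, hence a multiple of some $e_j$. That is impossible, since no coordinate of $e_0+v$ vanishes. So the model is of the required kind.

Let $n=n_j$. The trace in (ii) is at most $j+2$. For $1\le M\le j$ we have $\psi(M\tau)\ge1/(2\delta)$, and so $1/(3\delta)\le\varphi(M\tau)\le1/\delta$. This gives (iii). Next, $b_1E\hat F=e_0^*+\tilde\omega(1)\bar zv^*$, and (6.5) yields

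$$b_1E\Delta_1=-z(1-\tilde\omega(1))\,b_1E\hat F+(1-\tilde\omega(1)^2)v^* .$$

This is (iv) with $\zeta=2c_w$.

Finally, take $y_n=\sum_{1\le i<j}2^{-i}e_i$. Then $y_n^*\Sigma^{-1}y_n=\sum_{i<j}\delta_i^{-1}=o(\delta_j^{-1})$ and $\|x_n\|\asymp2^{-j}$. By (6.8), $\|\hat b_0\|\ge c2^j-o_P(1)$. □

*Proof of necessity in Theorem 4.2.* If (4.4) fails, then along a subsequence either $q^\gamma\tau\to0$ or $n\tau^2/q\to0$. Apply Theorem 4.1(b) or Lemma 6.7(b), respectively. □

*Proof of Theorem 5.1.* Along subsequences with $q\ge c\sqrt n$, Theorem 4.1(a) applies. We may therefore assume $q=o(\sqrt n)$, so that condition (i) of Lemma 6.8 holds. Here $f=\sum_me_m/m$, $v=c_\Psi f$ and $\delta=1/q$.

The trace in (ii) is of order $\tau^{-1/\alpha}=O(n^{1/4})$. For $t\le1$,

$$\psi(t)\asymp\sum_m\frac{m^{-2}}{m^{-\alpha}+t}\asymp t^{-1+1/\alpha}.$$

Since $\varphi(M\tau)/\varphi(\tau)\ge\psi(M\tau)/\psi(\tau)$, condition (iii) holds.

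To check (iv), note that $C_0=\Sigma+(Es_0^2)vv^*$. For $h\ge1$ we have $C_h=\Psi^hC_0$ and $C_{-h}=\rho^{h-1}C_0fv^*$. On $v^\perp$, therefore, $E\hat F=A_n\Sigma$ and $qE\Delta_1=A_n'\Sigma$, where

$$A_n=\sum_{h\ge0}\tilde\omega(h)z^h\Psi^h,\qquad A_n'=qz\sum_{h\ge0}\big(\tilde\omega(h+1)-\tilde\omega(h)\big)z^h\Psi^h .$$

The numbers $q(\tilde\omega(h+1)-\tilde\omega(h))$ are bounded. They tend to $-1$ for $h\ge0$ and to $1$ for $h<0$. Hence, uniformly in $\theta$, $A_n\to A$, $A_n'\to-zA$, and

$$qE\Delta_1-A_n'A_n^{-1}E\hat F\ \longrightarrow\ 2z\sum_{h<0}C_hz^h=\frac2{\bar\mu}\,C_0fv^* .$$

The operator on the left vanishes on $v^\perp$. This proves (iv), with $\beta_n=b_1A_n'A_n^{-1}$ and $\zeta=2b_1(C_0f)$. All coordinates of $C_0f$ are positive, so $\zeta>0$.

By (6.7),

$$\max_h\|\hat b_h-b_h\|\le Cq^{-1}\tau^{-1+1/(2\alpha)}+o_P(1)\le Cq^*/q+o_P(1).$$

For the converse, observe that $\varphi(\tau)\asymp\min\{\tau^{-1+1/\alpha},q\}\to\infty$. Let $y_n$ consist of the first $k=\lfloor c\,\varphi(\tau)^{1/(\alpha-1)}\rfloor$ coordinates of $v$, with $c$ small. Then $y_n^*\Sigma^{-1}y_n\le Ck^{\alpha-1}\le c_1\varphi(\tau)$ and $\|x_n\|\asymp k^{-1/2}$. By (6.8),

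$$\|\hat b_0-b_0\|\ge c\,q^{-1}\varphi(\tau)^{\frac{2\alpha-1}{2\alpha-2}}-o_P(1)\ge c\min\big\{q^*/q,\ q^{1/(2\alpha-2)}\big\}-o_P(1).$$

The three assertions follow. □
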